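# A Short Proof of the Reduction Rules for Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Inference in Wellman's qualitative probabilistic networks rests on two rules, which give the signs of influences and synergies after a variable is averaged out of a successor's conditional distribution. The synergy rule is the harder one. Its original proof introduces three auxiliary distribution functions and recombines inequalities among them.

This paper derives the synergy rule from a single identity whose four terms are the four terms of the rule. The only other ingredient is an elementary lemma on integrals of monotone functions, proved here. The argument covers all sign assignments and arbitrary distributions on the real line. Like the original, it requires that the eliminated link be the only directed path between its endpoints, and that the premises hold for conditional distributions specified at all predecessor values.

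## 1. Introduction

A qualitative probabilistic network (QPN) records signs where a belief network records numbers. An *influence* says whether raising one variable shifts another up or down. A *synergy* says whether raising one variable increases or decreases the effect of a second. The central result of Wellman [7] is that both kinds of sign can be updated by sign arithmetic when a variable is removed from the network. It consists of his Theorem 4.3, for influences, and his Theorem 7.3, for synergies. Nearly all the difficulty lies in the latter.

### 1.1. Motivation

There are two reasons to want another proof of the synergy rule.

(1) *Transparency.* The rule is a sum of four signs. The quantity whose sign it predicts turns out to be exactly a sum of four integrals, each with one of those signs. Writing down this sum is almost the entire proof.

(2) *Completeness.* The last step of the published proof subtracts one inequality from another of the same direction. The theorem is correct and the step can be repaired (Section 5.1), but the argument below does not need it.

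### 1.2. Preview of the paper

Section 2 gives the definitions and an example. Section 3 states the reduction rules and the identity behind them. Section 4 shows in what sense the definition of influence and the synergy rule cannot be improved. Section 5 compares the argument with earlier work, and Section 6 concludes. The proofs are in Appendix A and use no result of [7].

## 2. Qualitative Probabilistic Networks

### 2.1. Network models

A network $G$ is a finite directed acyclic graph of variables, each ranging over a Borel subset of $\mathbb R$. Every random variable $w$ has a *table* $P_w(\cdot\mid\cdot)$, a probability kernel giving its distribution for each assignment to its predecessors $pred(w)$. The joint distribution, given any decision variables, is the product of the tables. A table is regarded as constant in variables that are not predecessors. Densities are not assumed.

A real number *has sign* $+$, $-$ or $0$ if it is $\ge 0$, $\le 0$ or $=0$, respectively. Every number has sign $?$. A function $\phi$ *has direction* $\delta$ if $\phi(c')-\phi(c)$ has sign $\delta$ whenever $c'\ge c$.

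The product $\delta\otimes\varepsilon$ is $0$ if either factor is $0$. Otherwise it is $?$ if either factor is $?$, and the ordinary product of signs in the remaining cases. The sum $\oplus$ has identity $0$, satisfies $\delta\oplus\delta=\delta$, and gives $?$ in all other cases. Thus numbers of signs $\delta$ and $\varepsilon$ have a sum of sign $\delta\oplus\varepsilon$.

### 2.2. Influences and synergies defined

An *upper set* is a set of values of a variable that contains every value above any of its members. The *context* $x$ is an assignment to the conditioning variables not otherwise displayed.

**Definition 2.1** (*Influence*). $S^\delta(a,w,G)$ holds iff
$$P_w(U\mid a_1x)-P_w(U\mid a_0x)$$
has sign $\delta$ for all $a_1\ge a_0$, upper sets $U$, and contexts $x$.

**Definition 2.2** (*Synergy*). $Y^\delta(\{a,b\},w,G)$ holds iff the *mixed difference*
$$P_w(U\mid a_1b_1x)-P_w(U\mid a_1b_0x)-P_w(U\mid a_0b_1x)+P_w(U\mid a_0b_0x)$$
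has sign $\delta$ for all $a_1\ge a_0$, $b_1\ge b_0$, upper sets $U$, and contexts $x$. Synergy among more than two variables means synergy of every pair.

These are equivalent to Wellman's definitions in terms of cumulative distributions $F$. Indeed, a nontrivial upper set is the part of the domain in a ray $(t,\infty)$ or $[t,\infty)$. The first kind has probability $1-F(t)$, and the second is a decreasing limit of the first.

The inequalities apply to whole tables, including combinations of predecessor values that have probability zero. Wellman's proofs also use such entries, and Section 6.2 shows that both rules are false if they are all exempted.

### 2.3. Example: Four binary variables

Let $a,b,c,d\in\{0,1\}$. For $s_1,\dots,s_7\in\{-1,0,1\}$, put
$$
\begin{aligned}
\Pr(c=1\mid a,b)&=\tfrac12+\tfrac1{10}(s_1ab+s_5a+s_6b),\\
\Pr(d=1\mid a,b,c)&=\tfrac12+\tfrac1{10}(s_2c+s_3ac+s_4bc+s_7ab).
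\end{aligned}\tag{1}
$$
To average out $c$, substitute the first expression for $c$ in the second, using $a^2=a$ and $b^2=b$. The mixed difference of the result is its coefficient of $ab$:
$$\tfrac1{100}\bigl[s_1s_2+s_3(s_6+s_1)+s_4(s_5+s_1)\bigr]+\tfrac1{10}s_7. \tag{2}$$
The next section shows that the same four-term pattern holds in general.

## 3. Indirect Relationships

### 3.1. Network transformations

Suppose the link $c\to d$ is the only directed path from the random variable $c$ to $d$. Let $W=(pred(c)\cup pred(d))-\{c\}$. No member of $W$ is a descendant of $c$, so the distribution of $d$ given an assignment $y$ to $W$ is
$$P'_d(U\mid y)=\int P_d(U\mid c\,y)\,P_c(\mathrm dc\mid y). \tag{3}$$

Throughout this section, $G'$ is a network in which $d$ has the table (3), and $a,b$ are distinct members of $W$. Both transformations that Wellman takes from Shachter [4] produce this table. They are the *reduction* of $c$, when $d$ is its only successor, and the *reversal* of the link $c\to d$.

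### 3.2. Multiplying signs

The following classical fact accounts for every occurrence of $\otimes$.

**Lemma 3.1.** *Let $\nu$ be a finite signed measure of total mass zero on a Borel subset of $\mathbb R$, and suppose $\nu(U)$ has sign $\varepsilon$ for every upper set $U$. If $\phi$ is $|\nu|$-integrable and has direction $\delta$, then $\int\phi\,\mathrm d\nu$ has sign $\delta\otimes\varepsilon$.*

### 3.3. Variable reductions

**Theorem 3.2** (Wellman [7, Theorem 4.3]). *In the setting of Section 3.1,*
$$S^{\delta_1}(a,c,G)\wedge S^{\delta_2}(c,d,G)\wedge S^{\delta_3}(a,d,G)\;\Rightarrow\;S^{(\delta_1\otimes\delta_2)\oplus\delta_3}(a,d,G').$$

**Theorem 3.3** (Wellman [7, Theorem 7.3]). *In the setting of Section 3.1, suppose*
$$
\begin{gathered}
Y^{\delta_1}(\{a,b\},c,G),\quad S^{\delta_2}(c,d,G),\quad Y^{\delta_3}(\{a,c\},d,G),\quad Y^{\delta_4}(\{b,c\},d,G),\\
S^{\delta_5}(a,c,G),\quad S^{\delta_6}(b,c,G),\quad Y^{\delta_7}(\{a,b\},d,G).
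\end{gathered}\tag{4}
$$
*Then $Y^\delta(\{a,b\},d,G')$ holds with*
$$\delta=(\delta_1\otimes\delta_2)\oplus(\delta_3\otimes\delta_6)\oplus(\delta_4\otimes\delta_5)\oplus\delta_7. \tag{5}$$

The idea is that a synergy inequality involves only two values of $a$ and two of $b$. Index them by $i,j\in\{0,1\}$. Every function of $(i,j)$ is a linear combination of $1$, $i$, $j$ and $ij$. Expanding the integrand of (3) in this way splits the mixed difference into four integrals, which are the four terms of (5).

### 3.4. Consequences

Setting $\delta_3=0$ in Theorem 3.2 gives the chaining rule [7, Theorem 4.2]. Setting $\delta_3=\delta_4=\delta_7=0$ in Theorem 3.3 gives forward propagation of synergies [7, Theorem 7.2]. Reading $G'$ as the reversed network gives [7, Theorems 4.4(3) and 7.6].

The rules also apply when $d$ is the value node. Its influences and synergies are defined by putting the utility function $u$ in place of $P_d(U\mid\cdot)$ in Definitions 2.1 and 2.2. Equation (3) then becomes expected utility.

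**Corollary 3.4.** *Theorems 3.2 and 3.3 hold for the value node, provided each utility being compared is integrable in $c$ under each distribution of $c$ being compared. In particular, they hold for bounded measurable $u$.*

## 4. Necessity Results

### 4.1. Posterior conditions

Wellman complements soundness by showing that chaining requires his definition of influence. I include this converse for completeness. The proof is his, specialized to indicator functions.

For a relation $R$ on distributions, let $S_R^+(a,w)$ mean that $P_w(\cdot\mid a_1x)\mathrel R P_w(\cdot\mid a_0x)$ for all $a_1\ge a_0$ and all $x$.

**Theorem 4.1** (Wellman [7, Theorem 5.1]). *Suppose $S_R^+$ agrees with $S^+$ when the influenced variable is binary. Suppose also that $S_R^+(a,c)$ and $S_R^+(c,d)$, with no link from $a$ to $d$, always imply $S_R^+(a,d)$ after reduction of $c$. Then $S_R^+$ implies $S^+$.*

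### 4.2. Sharpness of the synergy rule

A zero influence forces the corresponding synergies to vanish. Call the signs in (4) *normalized* if they record this fact: $\delta_1=0$ whenever $\delta_5=0$ or $\delta_6=0$, and $\delta_3=\delta_4=0$ whenever $\delta_2=0$.

**Theorem 4.2.** *Let $\delta_1,\dots,\delta_7$ be normalized, and let $\delta$ be given by (5). If $\delta\in\{+,?\}$, some network of the form (1) satisfies (4) and makes (2) strictly positive. If $\delta\in\{-,?\}$, some such network makes (2) strictly negative.*

Thus no stronger sign follows from the seven normalized premises, even for binary variables. This concerns a single reduction. For the loss of information over sequences of transformations, see [9].

## 5. Related Work

### 5.1. The original proof

The closest argument, and the only other proof of the general synergy rule that I know, is Wellman's [7, Appendix A]. It builds three auxiliary distribution functions $\hat F$, $\hat F'$ and $\hat F''$ by freezing one or both of $a,b$ in the integrand. It establishes a mixed-difference inequality for each, drawing on his Lemma 7.1 and the proof of his Theorem 7.2. It then derives a fourth inequality and combines them all in three further steps.

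Write $M$ for the mixed difference, and take the case where his relation $R$ is $\le$. His next-to-last display amounts to $M(F)+M(\hat F)\le0$. The last step invokes $M(\hat F)\le0$ to conclude $M(F)\le0$, which does not follow.

The necessary ingredients are nevertheless present. Adding his (A.14), his (A.16), its mirror image, and his (A.19) gives the result. Those four quantities correspond to my four integrals, expanded about the opposite corner. The simplification here is to obtain their sum at once as an identity, which removes the auxiliary functions and the recombination. For influences, the two-term identity is just a compact form of Wellman's own argument.

### 5.2. Product rules and supermodularity

In a later paper, Wellman [8] observed that the terms of (5) match four terms of the second-order chain rule for smooth deterministic functions. That formula has a fifth term, involving the curvature of $d$ in $c$, and he used it to show that deterministic variables need different treatment. No fifth term arises here because (3) is bilinear in the two tables, so the relevant formula is the product rule.

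The discrete product rule is classical. Its scalar form explains why products of nonnegative increasing supermodular functions are supermodular (see Topkis [6]). Lemma 3.1 is the usual integral characterization of stochastic dominance [2], in the signed form used for stochastic supermodularity [6]. Smith and McCardle [5] develop a general theory of preserving such properties under expectation in dynamic programs. I claim no novelty for either tool.

### 5.3. Binary networks and reversal

Renooij [3] develops the theory of QPNs for binary variables. Carter [1] shows that for non-binary variables a reversed influence need not keep its sign, contrary to [7, Theorem 4.4(2)]. His examples concern the new table of $c$ after $c\to d$ is reversed. The results above concern only the new table of $d$ and are unaffected.

## 6. Conclusion

### 6.1. Summary

The influence and synergy rules are the product rules for first and mixed second differences, with each term replaced by its sign. Sign multiplication comes from Lemma 3.1, and sign addition comes from adding the integrals.

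### 6.2. Discussion

The convention that premises constrain whole tables cannot simply be dropped. Let $a,b$ be independent fair bits, let $c=ab$, and let $d=1-ab$, with $pred(d)=\{a,b,c\}$. Suppose every comparison involving an impossible assignment is ignored. The remaining differences in the table of $d$ are all zero, so every premise of Theorems 3.2 and 3.3 holds with sign $+$. Yet both conclusions fail for $d=1-ab$.

The proofs do allow some entries to be ignored, because they treat one comparison at a time. Impossible contexts $x$ may be omitted. Within a comparison, $c$ may be restricted to any Borel set that carries all the distributions being compared.

## Appendix A. Proofs

**Lemma 3.1.** *If $\nu$ has total mass zero and sign $\varepsilon$ on upper sets, and the integrable function $\phi$ has direction $\delta$, then $\int\phi\,\mathrm d\nu$ has sign $\delta\otimes\varepsilon$.*

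**Proof.** If $\delta=0$, then $\phi$ is constant. If $\varepsilon=0$, then $\nu$ vanishes on rays and so is zero. In both cases the integral is zero. Otherwise, if either sign is $?$, there is nothing to prove.

Negating $\phi$ or $\nu$ as needed, we may therefore assume $\delta=\varepsilon=+$. Integrate the identity
$$\phi(c)=\int_{\mathbb R}\bigl(\mathbf 1[\phi(c)>s]-\mathbf 1[0>s]\bigr)\,\mathrm ds$$
against $\nu$. Fubini's theorem applies because the absolute value of the integrand integrates in $s$ to $|\phi(c)|$. Since $\nu$ has mass zero and each $\{\phi>s\}$ is an upper set,
$$\int\phi\,\mathrm d\nu=\int_{\mathbb R}\nu\{\phi>s\}\,\mathrm ds\ge0.\qquad\square$$

**Theorem 3.2.** *The influence of $a$ on $d$ in $G'$ has sign $(\delta_1\otimes\delta_2)\oplus\delta_3$.*

**Proof.** Fix $a_1\ge a_0$, a context $x$, and an upper set $U$. Put $g_i(c)=P_d(U\mid a_i\,c\,x)$ and $\mu_i=P_c(\cdot\mid a_ix)$. By (3), the difference to be signed is
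$$\int g_1\,\mathrm d\mu_1-\int g_0\,\mathrm d\mu_0=\int g_0\,\mathrm d(\mu_1-\mu_0)+\int(g_1-g_0)\,\mathrm d\mu_1 .$$
The first term on the right has sign $\delta_1\otimes\delta_2$ by Lemma 3.1. The second is an average of numbers of sign $\delta_3$. $\square$

**Theorem 3.3.** *Under the premises (4), the synergy of $a$ and $b$ on $d$ in $G'$ has the sign (5).*

**Proof.** Fix $a_1\ge a_0$, $b_1\ge b_0$, a context $x$, and an upper set $U$. For $i,j\in\{0,1\}$, put $g_{ij}(c)=P_d(U\mid a_ib_j\,c\,x)$ and $\mu_{ij}=P_c(\cdot\mid a_ib_jx)$. Then
$$g_{ij}=g_{00}+i\alpha+j\beta+ij\gamma,$$
where $\alpha=g_{10}-g_{00}$, $\beta=g_{01}-g_{00}$ and $\gamma=g_{11}-g_{10}-g_{01}+g_{00}$. By (3), the mixed difference to be signed is
$$
\begin{aligned}
\sum_{i,j}(-1)^{i+j}\int g_{ij}\,\mathrm d\mu_{ij}
={}&\int g_{00}\,\mathrm d(\mu_{11}-\mu_{10}-\mu_{01}+\mu_{00})\\
&+\int\alpha\,\mathrm d(\mu_{11}-\mu_{10})
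+\int\beta\,\mathrm d(\mu_{11}-\mu_{01})
+\int\gamma\,\mathrm d\mu_{11}.
\end{aligned}
$$
By (4), the bounded functions $g_{00},\alpha,\beta$ have directions $\delta_2,\delta_3,\delta_4$. The measures paired with them have mass zero and signs $\delta_1,\delta_6,\delta_5$ on upper sets. Lemma 3.1 therefore gives the first three integrals the signs $\delta_1\otimes\delta_2$, $\delta_3\otimes\delta_6$ and $\delta_4\otimes\delta_5$. The fourth is an average of numbers of sign $\delta_7$. $\square$

**Corollary 3.4.** *Both rules hold for the value node under the stated integrability condition.*

**Proof.** Repeat the two proofs with $g_i(c)=u(a_i,c,x)$ and $g_{ij}(c)=u(a_i,b_j,c,x)$. They used the fact that these functions were probabilities only to ensure integrability. $\square$

**Theorem 4.1.** *If $S_R^+$ chains and agrees with $S^+$ on binary influenced variables, then $S_R^+$ implies $S^+$.*

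**Proof.** Suppose $S_R^+(a,c)$, and let $U$ be an upper set of values of $c$. Keep only $c$ and its ancestors, and attach the successor $d=\mathbf 1[c\in U]$. Then $S^+(c,d)$ holds, and so does $S_R^+(c,d)$ because $d$ is binary. Chaining gives $S_R^+(a,d)$, hence $S^+(a,d)$, after reduction. This says that $P_c(U\mid ax)$ is nondecreasing in $a$. $\square$

**Theorem 4.2.** *For normalized signs, each strict sign permitted by (5) is attained by a network (1) satisfying (4).*

**Proof.** Let $\delta\in\{+,?\}$. Some term of (5) is then $+$ or $?$, since a sum of signs in $\{-,0\}$ stays in $\{-,0\}$. For the indices $k$ occurring in that term, choose $s_k=\pm1$ of sign $\delta_k$ so that their product is $1$.

If the term is $\delta_1\otimes\delta_2$, also choose $s_5,s_6=\pm1$ of signs $\delta_5,\delta_6$. If it is $\delta_3\otimes\delta_6$ or $\delta_4\otimes\delta_5$, also choose $s_2=\pm1$ of sign $\delta_2$. Normalization makes these choices possible. Set every other $s_k$ to zero.

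The four synergy premises hold because each $s_k$ has sign $\delta_k$. The three influence premises require that
$$s_2+s_3a+s_4b,\qquad s_5+s_1b,\qquad s_6+s_1a$$
have signs $\delta_2,\delta_5,\delta_6$. Each expression is either identically zero, or has a leading term $\pm1$ of the required sign and a remainder of absolute value at most $1$. So (4) holds. Exactly one term of (2) is nonzero, and it is positive.

For $\delta\in\{-,?\}$, start from a term that is $-$ or $?$ and make the product $-1$. $\square$
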